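# Matching Bounds for Uniform Sampling and Brownian Motion on Regular Pareto Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Jones, Congedo and Le Maître explore the Pareto set by adding Brownian noise along it. They test the idea on two isotropic quadratics, whose Pareto set is a segment. We determine how far from isotropy a problem with $k$ objectives can be before even exploration becomes intractable.

We consider objectives whose Hessians are within $\varepsilon$ of the identity, with $\varepsilon$ below a small absolute constant, and whose gradients are uniformly affinely independent on the Pareto set. Sampling that set uniformly, to constant accuracy in total variation, takes polynomially many queries in the worst case if and only if $\varepsilon=O(k^{-2/3}\log^{1/3}k)$. A query may solve one weighted-sum problem and returns exact gradients and Hessians. Above the threshold, the optimal number of queries is $\exp\Theta\big(k\varepsilon^{3/2}\sqrt{\log(1/\varepsilon)}\big)$.

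Reflected Brownian motion on the Pareto set has the same threshold, but above it the worst-case decorrelation time is $\exp\Theta(\min\{\varepsilon^3k^2,\varepsilon k\})$. Both upper bounds follow from an entropy inequality for the divergence of a Lipschitz vector field on the orthant.

## 1 Notation

| Symbol | Description |
|---|---|
| $g_1,\dots,g_k$ | Objectives on $\mathbb R^d$, with $k\ge2$ |
| $\Delta$, $\Sigma=k\Delta$ | Simplex of weights $\alpha$, and of rescaled weights $y=k\alpha$ |
| $T$ | Vectors in $\mathbb R^k$ with zero sum |
| $\mathcal P$, $\pi$ | Pareto set and its uniform law |
| $\mu$ | Uniform law on $\Sigma$ |
| $\gamma$ | Law of $k$ independent exponential variables of mean one |
| $\lvert\cdot\rvert$, $\lvert\cdot\rvert_1$ | Euclidean and $\ell_1$ norms |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_{HS}$ | Operator and Hilbert–Schmidt norms |
| $\ell$ | $\log(1/\varepsilon)$ |
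| $c$, $C$ | Positive absolute constants, which may change between lines |

## 2 Introduction

A method that samples a Pareto set should spread its points over that set. Evenly spaced weights in a weighted sum do not achieve this in general [7]. Jones, Congedo and Le Maître [9] propose instead to move along the set with Brownian noise. Their Theorem 6 states that every neighborhood of a Pareto point is reached with positive probability, and the idea is developed further in [10].

The natural strengthening asks for even coverage in polynomial time. This is possible for isotropic quadratics, the test case of [9], because the Pareto set is then the convex hull of the individual minimizers. We study the problems close to that case.

For strongly convex objectives, let $x(\alpha)$ minimize $\sum_i\alpha_ig_i$. The Pareto set is $\mathcal P=x(\Delta)$ [8]. Define $W(x):T\to\mathbb R^d$ by $W(x)w=\sum_iw_i\nabla g_i(x)$.

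**Definition 1 (Regular Problem).** A family of $C^2$ objectives is *$\varepsilon$-regular* if $\|\nabla^2g_i-I\|\le\varepsilon$ everywhere and, for every $x\in\mathcal P$, all $k-1$ singular values of $W(x)$ lie in $[1/2,2]$.

The second condition is a quantitative form of the rank condition in [8]. It excludes singularities such as those shown in [12] and makes $\mathcal P$ a $C^1$ embedded simplex. The uniform law $\pi$ is its normalized $(k-1)$-dimensional volume.

**Definition 2 (Sampling Complexity).** A *query* specifies a point $x$, or a weight $\alpha$, in which case $x=x(\alpha)$. It returns $x$ and the exact values, gradients and Hessians of all objectives at $x$. Let $Q(k,\varepsilon)$ be the least number of queries with which a randomized algorithm can output a point whose law is within total variation $1/4$ of $\pi$, for every $\varepsilon$-regular problem in every dimension.

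**Definition 3 (Decorrelation Time).** Reflected Brownian motion on $\mathcal P$ has Dirichlet form $\mathcal E(\varphi)=\frac12\mathbb E_\pi|\nabla_{\mathcal P}\varphi|^2$ and semigroup $P_\tau$. Its *decorrelation time* is the infimum of the $\tau$ such that $\operatorname{Var}_\pi(P_\tau\varphi)\le1/100$ for all $\varphi:\mathcal P\to[0,1]$. Let $\mathcal T(k,\varepsilon)$ be its supremum over $\varepsilon$-regular problems.

We have two aims:

1. To find the cost of uniform sampling for the best algorithm.
2. To find how Brownian exploration compares with it.

The answers are governed by two exponents,
$$m=k\varepsilon^{3/2}\sqrt{\ell},\qquad b=\min\{\varepsilon^3k^2,\ \varepsilon k\}.$$
Throughout, $0<\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$.

**Theorem 1.**

*(a) $Q(k,\varepsilon)\le e^{C(1+m)}$, and nonadaptive queries suffice.*

*(b) If $m\ge C\log k$, then $Q(k,\varepsilon)\ge e^{cm}$. More precisely, for any algorithm making at most $e^{cm}$ queries, there are an $\varepsilon$-regular problem in dimension $k-1$ and a set of $\pi$-measure at least $1-e^{-cm}$ that, with probability at least $1-e^{-cm}$, contains neither a query point nor the output.*

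**Theorem 2.** *We always have $\mathcal T(k,\varepsilon)\le e^{C(b+\log k)}$. If $b\ge C\log k$, then $\mathcal T(k,\varepsilon)\ge e^{cb}$.*

Hence each of $Q$ and $\mathcal T$ is polynomially bounded in $k$ exactly when
$$\varepsilon=O\big(k^{-2/3}\log^{1/3}k\big).$$
Above this threshold they can differ greatly. At $\varepsilon=k^{-1/2}$, for example, $\log Q\asymp k^{1/4}\sqrt{\log k}$ and $\log\mathcal T\asymp\sqrt k$.

Theorem 1(b) applies to the algorithm of [9], even with noiseless gradients. Theorem 2 concerns an idealization that has no gradient bias and never leaves $\mathcal P$. We do not claim that this process is a limit of their recursion.

Rejection sampling from uniform weights gives the elementary bound $Q\le e^{O(1+\varepsilon k)}$, which is polynomial only for $\varepsilon=O(\log k/k)$. We know of no better previous upper bound and no previous lower bound for this problem. The closest sampling results we know treat star-shaped bodies [5] and smooth measure-preserving images of convex bodies [1]. Here the difficulty is the distortion of measure itself.

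Our proofs borrow three ideas. Exponential bounds on a divergence by change of variables go back to the Gaussian theory of Ramer [11]. The coupling is Talagrand's [13]. The control of importance sampling by relative entropy is due to Chatterjee and Diaconis [6].

Under a Gaussian law, the divergence of a $1$-Lipschitz field fluctuates by $O(\sqrt k)$, as second-order Stein identities show [3]. The new feature here is that the facets of the simplex raise the exponent from $1/2$ to $2/3$.

## 3 Background: Volume, Weights and Entropy

### 3.1 Warm Up: The Logarithm of the Volume Element Is Nearly a Divergence

Differentiating $\sum_i\alpha_i\nabla g_i(x(\alpha))=0$ gives
$$Dx=-H^{-1}W,\qquad H=\sum_i\alpha_i\nabla^2g_i(x(\alpha)).$$
The singular values of $Dx$ lie in $[1/3,4]$. The map $x(\cdot)$ is injective, since $x(\alpha)=x(\alpha')$ implies $W(\alpha-\alpha')=0$. We therefore identify $\pi$ with the law on $\Sigma$ proportional to $e^f\mu$, where
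$$f(y)=\tfrac12\log\det(Dx^\top Dx)\quad\text{at }\alpha=y/k.$$

**Lemma 3.** *For every $y^0\in\Sigma$ there are a $C^1$ field $F:\Sigma\to T$ with $F(y^0)=0$ and a number $f^0$ such that, on $\Sigma$,*
$$|f-f^0-\operatorname{tr}DF|\le C\varepsilon^2k,\qquad |f-f^0|\le C\varepsilon k,\qquad \|DF(y)\|\le C\varepsilon\Big(1+\frac{|y-y^0|}{\sqrt k}\Big).$$

*Proof.* Write $x=x(y/k)$, $x^0=x(y^0/k)$ and $W_0=W(x^0)$. Each map $\nabla g_i-\mathrm{id}$ is $\varepsilon$-Lipschitz, and vectors in $T$ have zero sum. Thus
$$\|W(x)-W_0\|_{HS}\le\varepsilon\sqrt k\,|x-x^0|\le4\varepsilon|y-y^0|/\sqrt k.$$
Put $E=H^{-1}W-W_0$. Since $\|H^{-1}-I\|\le2\varepsilon$ and $|y-y^0|\le\sqrt2\,k$,
$$\|E\|\le4\varepsilon\big(1+|y-y^0|/\sqrt k\big),\qquad\|E\|_{HS}\le10\varepsilon\sqrt k.$$
Also $\|E\|\le6$.

Let $G=W_0^\top W_0$ and $W_0^+=G^{-1}W_0^\top$. Set
$$f^0=\tfrac12\log\det G,\qquad F(y)=-kW_0^+(x-x^0)-(y-y^0).$$
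Then $DF=W_0^+E$, which gives the third estimate.

Moreover $f-f^0=\frac12\log\det(I+N)$, where
$$N=G^{-1/2}(W_0^\top E+E^\top W_0+E^\top E)G^{-1/2}.$$
The eigenvalues of $I+N=G^{-1/2}Dx^\top Dx\,G^{-1/2}$ lie in $[c,C]$. Hence
$$f-f^0=\tfrac12\operatorname{tr}N+O(\|N\|_{HS}^2)=\operatorname{tr}DF+O(\|E\|_{HS}^2).$$
This is the first estimate. The second follows from $|\operatorname{tr}DF|\le2\sqrt k\|E\|_{HS}$. □

### 3.2 From the Simplex to Independent Exponentials

If $v\sim\gamma$, then $y=kv/|v|_1$ has law $\mu$ and is independent of $|v|_1\sim\mathrm{Gamma}(k)$.

**Lemma 4.**

*(a) If $h\ge0$ is coordinatewise nondecreasing, then $\mathbb E_\mu h\le C\,\mathbb E_\gamma h$.*

*(b) There is an absolute constant $C_0$ such that, for $u\ge8$ and $\sigma>0$,*
$$\mu\big(\max_iy_i<u,\ \#\{i:y_i<2\sigma\}\le C_0\sigma k\big)\ge c\exp(-2ke^{-u/2}).$$

*Proof.* For (a), the event $|v|_1\ge k$ has probability at least $c$, is independent of $y$, and implies $v\ge y$ coordinatewise.

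For (b), condition on $\max_iv_i<u/2$, an event of probability at least $\exp(-2ke^{-u/2})$. The coordinates remain independent, with mean in $[0.9,1]$, bounded variance, and density between $e^{-v}$ and $2$ on $[0,u/2)$. So $|v|_1\in[k/2,2k]$ with conditional probability at least some $2c$, by Chebyshev's inequality for large $k$ and by the density bound for small $k$. On this event $v_i/2\le y_i\le2v_i$.

The conditional expectation of $\#\{i:v_i<4\sigma\}$ is at most $8\sigma k$. Markov's inequality with $C_0=8/c$ completes the proof. □

We also use three known facts.

**Entropy inequality.** For probability measures $\nu,\nu'$,
$$\mathbb E_\nu h\le \mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^h,\qquad \nu(A)\le\frac{\mathrm{KL}(\nu\|\nu')+\log2}{\log(1/\nu'(A))}.\tag{1}$$

**Poincaré inequality [4].** Every $1$-Lipschitz function has variance at most $4$ under $\gamma$.

**Transport inequality [13].** Let $V$ be exponential of mean one, and let $Y$ be its nondecreasing transform with law $\nu$ on $[0,\infty)$. Then
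$$\mathbb E\min\{|Y-V|,|Y-V|^2\}\le C\,\mathrm{KL}(\nu\|\mathrm{Exp}).\tag{2}$$
Talagrand proves this for the two-sided exponential law and an equivalent convex cost. Symmetrizing $\nu$ and taking absolute values gives (2), because monotone couplings are optimal for convex costs on the line.

## 4 How the Facets Affect the Volume: A Divergence Inequality

The divergence of a Lipschitz field need not be continuous, so ordinary concentration inequalities do not apply to it. We discard the coordinates within $\sigma$ of a facet and integrate by parts in the others.

**Theorem 5.** *Let $F:\mathbb R^k\to\mathbb R^k$ be $1$-Lipschitz and let $u\ge1$. If $\nu$ is a probability measure on $[0,u]^k$ with $K=\mathrm{KL}(\nu\|\gamma)<\infty$, then*
$$|\mathbb E_\nu\operatorname{div}F-\mathbb E_\gamma\operatorname{div}F|\le Ck^{2/3}(uK)^{1/3}.$$

*Proof.* Put $\sigma=(uK/k)^{1/3}$, so that $K\le\sigma^3k$ and the claimed bound is $C\sigma k$. Since $|\operatorname{div}F|\le k$, we may assume $\sigma\le1/2$. Subtracting a constant, we may assume $\mathbb E_\gamma F=0$. Then $\mathbb E_\gamma F_i^2\le4$. Let $p=1-e^{-\sigma}\in[\sigma/2,\sigma]$.

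*Step 1: a coupling.* Draw $V\sim\gamma$. Successively define $Y_i$ as the nondecreasing transform of $V_i$ whose law is $\nu_i$, the conditional law under $\nu$ of the $i$th coordinate given $Y_1,\dots,Y_{i-1}$. Then $Y\sim\nu$. The random variables $K_i=\mathrm{KL}(\nu_i\|\mathrm{Exp})$ satisfy $\sum_i\mathbb EK_i=K$.

Since $\nu_i$ lives on $[0,u]$, we have $K_i\ge e^{-u}$. Also
$$|Y_i-V_i|^2\le2u\min\{|Y_i-V_i|,|Y_i-V_i|^2\}+V_i^2\mathbb 1_{V_i>2u}.$$
The last term has mean at most $Ce^{-u}$. By (2),
$$\mathbb E|Y-V|^2\le CuK=C\sigma^3k,\qquad\text{and hence}\qquad\mathbb E|F(Y)|^2\le Ck.\tag{3}$$

Let $I_i=\mathbb 1_{Y_i<\sigma}$ and $p_i=\nu_i([0,\sigma))$. Relative entropy dominates squared Hellinger distance, so $(\sqrt{p_i}-\sqrt p)^2\le K_i$. Therefore
$$p_i\le2p+2K_i,\qquad|p_i-p|\le2\sqrt{pK_i}+K_i,\qquad\mathbb E\sum_iI_i\le C\sigma k.\tag{4}$$

*Step 2: a change of variables.* A tilde denotes clipping to $[-1/(8\sigma),1/(8\sigma)]$. Note that $|\tilde a-a|\le8\sigma a^2$. Define
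$$w(r)=\min\Big\{1,\frac{e^r-1}{e^\sigma-1}\Big\},\qquad\Gamma_i(y)=y_i+\sigma^2w(y_i)\tilde F_i(y).$$
Almost everywhere, $0\le w'\le\mathbb 1_{r<\sigma}/p$ and $w-w'=1-\mathbb 1_{r<\sigma}/p$. The matrix
$$M=D\Gamma-I=\sigma^2\operatorname{diag}(w(y_i))\,D\tilde F+\sigma^2\operatorname{diag}(w'(y_i)\tilde F_i)$$
has norm at most $\sigma^2+1/4\le1/2$. Also $\Gamma_i(y)\ge3y_i/4$. Thus $\Gamma$ maps the orthant injectively into itself, and the change of variables formula gives
$$\mathbb E_\gamma\exp\Big(\log\det(I+M)-\sigma^2\sum_iw(y_i)\tilde F_i\Big)\le1.$$

By (1), the exponent has $\nu$-mean at most $\sigma^3k$. We have $\log\det(I+M)\ge\operatorname{tr}M-\|M\|_{HS}^2$ and, at $Y$,
$$\|M\|_{HS}^2\le2\sigma^4k+8\sigma^2\sum_iI_i\tilde F_i(Y)^2.$$
Dividing by $\sigma^2$ yields
$$\mathbb E\sum_iw(Y_i)\partial_i\tilde F_i(Y)\le\mathbb E\sum_i\tilde F_i(Y)-\frac1p\mathbb E\sum_iI_i\tilde F_i(Y)+8\,\mathbb E\sum_iI_i\tilde F_i(Y)^2+C\sigma k.\tag{5}$$

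*Step 3: the terms of (5).* On the left, the summand equals $\partial_iF_i(Y)$ unless $I_i=1$ or $|F_i(Y)|\ge1/(8\sigma)$. By (3) and (4), the expected number of such indices is $O(\sigma k)$. So the left side is $\mathbb E_\nu\operatorname{div}F+O(\sigma k)$.

The first sum on the right is at most
$$\sqrt k\,\mathbb E|Y-V|+8\sigma\,\mathbb E|F(Y)|^2\le C\sigma k.$$

For the other two sums, let $a_i$ be the value of $F_i$ at $V$ with its $i$th coordinate set to zero. Then $|a_i-F_i(V)|\le V_i$, so $\mathbb Ea_i^2\le12$. Integration by parts gives
$$\mathbb E_\gamma\operatorname{div}F=-\sum_i\mathbb Ea_i.$$
When $I_i=1$, the difference $\delta_i=|\tilde F_i(Y)-\tilde a_i|$ is at most $|F_i(Y)-F_i(V)|+|Y_i-V_i|+\sigma$. By (3), (4) and Cauchy–Schwarz,
$$\mathbb E\sum_iI_i\delta_i^2\le C\sigma^3k,\qquad\mathbb E\sum_iI_i\delta_i\le C\sigma^2k.\tag{6}$$

The variable $a_i$ depends only on $(V_j)_{j\ne i}$, and $\mathbb E[I_i\mid(V_j)_{j\ne i}]=p_i$. We may therefore replace $I_i$ by $p_i$ in its expectation against any function of $a_i$. By (4),
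$$\sum_i\mathbb E\,p_i\tilde a_i^2\le Cpk+CK/\sigma^2\le C\sigma k,$$
$$\frac1p\sum_i\mathbb E|p_i-p|\,|\tilde a_i|\le C\sqrt{Kk/p}+\frac{CK}{p\sigma}\le C\sigma k.$$
Also $\sum_i\mathbb E|\tilde a_i-a_i|\le C\sigma k$. Together with (6), these bounds give
$$\mathbb E\sum_iI_i\tilde F_i(Y)^2\le C\sigma k,\qquad-\frac1p\mathbb E\sum_iI_i\tilde F_i(Y)=\mathbb E_\gamma\operatorname{div}F+O(\sigma k).$$
So (5) gives $\mathbb E_\nu\operatorname{div}F\le\mathbb E_\gamma\operatorname{div}F+C\sigma k$. Applying this to $-F$ finishes the proof. □

We now transfer the inequality to $f$. For $z\ge0$ with $|z|_1<k$, let $\mu_z$ be the uniform law on the smaller simplex $\{y\in\Sigma:y\ge z\}$.

**Lemma 6.** *If $z\ge0$ and $|z|_1\le k/2$, there is a number $f_z$ with $|f-f_z|\le C\varepsilon k$ and the following property. For every $u\ge1$ and every law $\nu$ on $\{y\in\Sigma:0\le y_i-z_i\le u\text{ for all }i\}$, with $K=\mathrm{KL}(\nu\|\mu_z)$,*
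$$|\mathbb E_\nu f-f_z|\le C\varepsilon k^{2/3}\big(u(K+1)\big)^{1/3}+C\varepsilon^2k.$$

*Proof.* Let $r=k-|z|_1$ and $y(v)=z+rv/|v|_1$. This map sends $\gamma$ to $\mu_z$. Take $F,f^0$ from Lemma 3 with $y^0=z+(r/k)\mathbf 1$.

On the convex cone $\mathcal C=\{v\ge0:|v|\le10|v|_1/\sqrt k\}$, define $\hat F(v)=|v|_1F(y(v))/r$. There $|y(v)-y^0|\le10r/\sqrt k$, so $\|DF\|\le C\varepsilon$ and $|F|\le C\varepsilon r/\sqrt k$. The formula
$$D\hat F(v)\,e=DF\Big(e-\langle\mathbf 1,e\rangle\frac{v}{|v|_1}\Big)+\frac{\langle\mathbf 1,e\rangle}{r}F$$
shows that $\hat F$ is $C\varepsilon$-Lipschitz on $\mathcal C$. The derivative has range in $T$ and agrees with $DF$ on $T$, so $\operatorname{div}\hat F=\operatorname{tr}DF$.

Extend $\hat F$ to $\mathbb R^k$ by composing with the projection onto $\mathcal C$. Put $f_z=f^0+\mathbb E_\gamma\operatorname{div}\hat F$. Then $|f-f_z|\le C\varepsilon k$, which proves the lemma when $u(K+1)>k$. Assume $u(K+1)\le k$. For almost every $v\ge0$,
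$$|f(y(v))-f^0-\operatorname{div}\hat F(v)|\le C\varepsilon^2k+C\varepsilon k\,\mathbb 1_{v\notin\mathcal C}.\tag{7}$$

Let $\hat\nu$ be the law of $v=R(y-z)/r$, where $y\sim\nu$ and $R$ is an independent $\mathrm{Gamma}(k)$ variable conditioned on $[k/2,2k]$. It is supported in $[0,4u]^k$, and $\mathrm{KL}(\hat\nu\|\gamma)\le K+C$. On its support, $v\notin\mathcal C$ implies $|v|^2>25k$.

For a single exponential variable,
$$\mathbb E\big[e^{V^2/(8u)}\mathbb 1_{V\le4u}\big]\le1+\frac{\mathbb E[V^2e^{V/2}]}{8u}=1+\frac2u.$$
Hence $\gamma(|v|^2>25k,\ \max_iv_i\le4u)\le e^{-k/u}$. By (1), $\hat\nu(\mathcal C^c)\le Cu(K+1)/k$.

Now integrate (7) against $\hat\nu$ and apply Theorem 5. The contribution of $\mathcal C^c$ is absorbed because $u(K+1)\le k^{2/3}(u(K+1))^{1/3}$. □

## 5 Proposed Approach: Random Weights with Sparse Offsets

Under $\pi$, a few weights can be much larger than is typical under $\mu$. Our sampler guesses these weights and draws the remainder uniformly. Put $t=4\ell$ and define a law $q$ on $\Sigma$, independent of the problem:

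1. Draw independent integers $j_i$ with $\mathbb P(j_i=0)=1-\varepsilon^2$ and $\mathbb P(j_i=j)=\varepsilon^4(1-\varepsilon^2)^{j-1}$ for $j\ge1$. Let $z=t(j_1,\dots,j_k)$, and call its law $\omega$.
2. Draw $y\sim\mu_z$ if $|z|_1<k$, and $y\sim\mu$ otherwise.

**Lemma 7.** *For every $\varepsilon$-regular problem, $\mathrm{KL}(\pi\|q)\le C(1+m)$.*

*Proof.* For $u\ge t$, partition $\Sigma$ into cells according to $Z_u(y)=u\lfloor y/u\rfloor$, taken coordinatewise. For a cell of positive measure with corner $z$, let $\pi'$ and $\mu'$ be $\pi$ and $\mu$ conditioned on the cell. Put
$$J_u(z)=\mathrm{KL}(\pi'\|\mu_z)=\mathrm{KL}(\pi'\|\mu')+\mathrm{KL}(\mu'\|\mu_z).$$

*Entropy within a cell.* Under $\mu_z$, the vector $y-z$ is a sample of $\mu$ scaled by a factor at most one. Lemma 4(b) therefore bounds the last term by $C+2\varepsilon^2k$. By Jensen's inequality,
$$\mathrm{KL}(\pi'\|\mu')\le\mathbb E_{\pi'}f-\mathbb E_{\mu'}f.$$

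If $|z|_1\le k/2$, apply Lemma 6 to $\pi'$ and $\mu'$:
$$J_u(z)\le C\varepsilon k^{2/3}\big(u(J_u(z)+1)\big)^{1/3}+C\varepsilon^2k+C.$$
Young's inequality then gives $J_u(z)\le C(1+k\varepsilon^{3/2}\sqrt u)$.

On the other cells, Lemma 3 gives $J_u(z)\le C(1+\varepsilon k)$. These cells are rare. Indeed $|Z_u|_1\le X:=\sum_iy_i\mathbb 1_{y_i\ge t}$, and Lemma 4(a) gives $\mathbb E_\mu e^{X/2}\le Ce^{2\varepsilon^2k}$. Since $\pi\le e^{C\varepsilon k}\mu$, we get $\pi(X>k/2)\le Ce^{-k/8}$. Consequently
$$\mathbb E_\pi J_u(Z_u)\le C\big(1+k\varepsilon^{3/2}\sqrt u\big)\qquad(u\ge t).\tag{8}$$

*The number of large weights.* For $u\ge2t$, let $N_u=\#\{i:u/2\le y_i<u\}$. On a cell with corner $z$, it is at most $N'=\#\{i:y_i-z_i\ge u/2\}$. Lemma 4(a) gives
$$\mathbb E_{\mu_z}e^{uN'/4}\le C(1+e^{-u/4})^k\le Ce^{\varepsilon^2k}.$$
Apply (1) in each cell and average using (8):
$$\mathbb E_\pi N_u\le C\big(1+k\varepsilon^{3/2}\sqrt u\big)/u.$$
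Summing over $u=2t,4t,\dots$ shows that $N=\#\{i:y_i\ge t\}$ satisfies $\mathbb E_\pi N\le C(1+m)/\ell$.

*The cost of guessing.* On the cell $\{Z_t=z\}$ we have $q\ge\omega(z)\mu_z$. Since $\sum_ij_i\le k$, we also have $\log(1/\omega(z))\le4\varepsilon^2k+4\ell N$. Hence
$$\mathrm{KL}(\pi\|q)\le\mathbb E_\pi J_t(Z_t)+4\varepsilon^2k+4\ell\,\mathbb E_\pi N\le C(1+m).\qquad□$$

*Proof of Theorem 1(a).* Draw $y^1,\dots,y^n$ independently from $q$ and query the weights $y^j/k$. The answers determine $f(y^j)$, and so determine $L=d\pi/dq$ at these points up to a common factor. Output $x(y^j/k)$ with probability proportional to $L(y^j)$.

By Jensen's inequality, the density of the selected weight with respect to $\pi$ is
$$\mathbb E\frac{n}{L(y)+\sum_{j\ge2}L(y^j)}\ge\frac{n}{L(y)+n}.$$
Since $\mathbb E_\pi(\log L)_+\le\mathrm{KL}(\pi\|q)+1$, the total variation error is at most
$$\mathbb E_\pi\frac{L}{L+n}\le n^{-1/2}+\pi(L>\sqrt n)\le n^{-1/2}+\frac{2(\mathrm{KL}(\pi\|q)+1)}{\log n}.$$
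By Lemma 7, this is at most $1/4$ for some $n\le e^{C(1+m)}$. □

## 6 Almost All of the Pareto Set Can Be Hidden in a Pocket

We perturb the isotropic problem inside one small region, pushing the facets of the simplex slightly outward there. Moving $k$ facets by $\eta$ multiplies the volume by about $e^{\eta k}$. Only coordinates close to a facet need to move, which keeps the Hessian of the perturbation small.

### 6.1 The Construction

The design space is the hyperplane $\{x\in\mathbb R^k:\sum_ix_i=1\}$, and we write $\xi=kx$. For a smooth $\phi:\mathbb R^k\to\mathbb R$, let
$$g_i(x)=\tfrac12|x-e_i|^2-k^{-2}\phi(kx),\tag{9}$$
where $e_i$ is the $i$th basis vector. Here $W(x)w=-w$, so the problem is $\varepsilon$-regular whenever $\|\nabla^2\phi\|\le\varepsilon$. The first-order condition shows that $\xi\in k\mathcal P$ exactly when
$$\xi_i-\partial_i\phi(\xi)+\frac1k\sum_j\partial_j\phi(\xi)\ge0\quad\text{for all }i.\tag{10}$$
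The left side is then $k\alpha_i$.

Fix a smooth nondecreasing $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. In this section and the next, $t\ge1$ is a free parameter. For a set $S$ of $s\ge1$ indices, define the *pocket*
$$U_S=\{h_S<1/8\},\qquad h_S(\xi)=\frac1s\sum_i\big(\zeta(\xi_i/t)-\mathbb 1_{i\in S}\big)^2.$$
By the triangle inequality, $U_S$ and $U_{S'}$ are disjoint when $|S\cap S'|\le3s/4$.

For a small absolute constant $c_0$, call $(s,t)$ *admissible* if
$$ts^2\le c_0\varepsilon^3k^2,\qquad t^2s\le c_0k,\qquad ke^{-t/4}\le ts.\tag{11}$$
These conditions force $e^{-t/4}\le c_0$, so $t$ is large.

**Lemma 8.** *If $(s,t)$ is admissible, there is a smooth $\phi_S$, supported in $\{h_S\le1/10\}$ and with $\|\nabla^2\phi_S\|\le\varepsilon$, for which the problem (9) satisfies*
$$\operatorname{vol}\big(k\mathcal P\cap\{h_S=0\}\big)\ge e^{ts}\operatorname{vol}\Sigma.$$
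*Outside $\{h_S\le1/10\}$, the sets $k\mathcal P$ and $\Sigma$ coincide. In particular, $\pi(h_S\le1/10)\ge1-e^{-ts}$.*

*Proof.* Fix a smooth nonincreasing $\Psi\ge0$ that is constant on $(-\infty,-1]$, vanishes on $[1,\infty)$, and has $\Psi'\le-1$ on $[-1/2,1/2]$. Since $\Psi\ge0$ and $\Psi''$ is bounded, $\Psi'^2\le C\Psi$.

Put $R=t\sqrt s$, and define $\sigma$ by $C_0(\max\Psi)\sigma^3k=R^2$. By (11), $\sigma$ is as small as we wish when $c_0$ is small. Let
$$A=\sigma^2\sum_i\Psi(\xi_i/\sigma),\qquad B=A\big(1-\zeta(A/R^2)\big),\qquad\chi=1-\zeta(20h_S).$$

*The Hessian.* Both $A$ and $h_S$ have diagonal Hessians, and
$$|\nabla A|^2\le CA,\quad\|\nabla^2A\|\le C,\quad|\nabla h_S|^2\le Ch_S/R^2,\quad\|\nabla^2h_S\|\le C/R^2.$$
For $j=0,1,2$, the $j$th derivatives of $B$ and $\chi$ therefore have norms at most $CR^{2-j}$ and $CR^{-j}$. Thus $\|\nabla^2(B\chi)\|\le C_1$ for an absolute $C_1\ge1$. Set
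$$\beta=\varepsilon/C_1,\qquad\phi_S=\beta B\chi,\qquad\eta=\beta\sigma/2.$$
Since $\eta k\ge c\varepsilon k^{2/3}(t^2s)^{1/3}$, the first condition in (11) gives $\eta k\ge32ts$ when $c_0$ is small.

*New Pareto points.* Let $\theta=1+\eta-3ts/k\in[1+\eta/2,2]$. Take $y\in\Sigma$ in the event of Lemma 4(b) with $u=t/2$, and put
$$\xi_i=\theta y_i-\eta+3t\,\mathbb 1_{i\in S}.$$
Then $\sum_i\xi_i=k$ and $\xi_i\ge-\eta$. Also $\xi_i\ge2t$ on $S$ and $\xi_i\le t$ off $S$, so $h_S(\xi)=0$.

At most $C_0\sigma k$ coordinates of $\xi$ are below $\sigma$, so $A(\xi)\le R^2$. Hence
$$\partial_i\phi_S(\xi)=\beta\sigma\Psi'(\xi_i/\sigma)\le0,\qquad\frac1k\sum_j\partial_j\phi_S(\xi)\ge-C\beta\sigma^2\ge-\eta.$$
If $\xi_i\le\sigma/2$, the left side of (10) is at least $-\eta+\beta\sigma-\eta=0$. Otherwise it is at least $\sigma/2-\eta\ge0$. So $\xi\in k\mathcal P$.

*Their volume.* By Lemma 4(b) and (11), these points fill a volume, relative to $\operatorname{vol}\Sigma$, of at least
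$$c\,\theta^{k-1}\exp(-2ke^{-t/4})\ge c\,e^{\eta k/8-2ts}\ge e^{ts}.$$
The remaining assertions follow from (10). □

### 6.2 No Algorithm Finds the Pocket

*Proof of Theorem 1(b).* Take $t=8\ell$ and $s=\lfloor(c_0\varepsilon^3k^2/t)^{1/2}\rfloor$. The hypothesis $m\ge C\log k$ implies $\varepsilon k\ge1$, hence $m\ge C\ell$. Thus $s\ge1$ and $s\asymp m/\ell$.

For small $\varepsilon_0$ the pair is admissible, because $t^2s\asymp k(\varepsilon\ell)^{3/2}$ and $ke^{-t/4}=\varepsilon^2k\le ts$. Also $k/s\ge1/\varepsilon$.

A random $s$-set meets a given one in more than $3s/4$ indices with probability at most $2^s(s/k)^{3s/4}$. Greedy selection therefore gives a family $\mathcal S$ with pairwise disjoint pockets and
$$|\mathcal S|\ge(k/s)^{s/2}\ge e^{c'm}.$$

We finish with the usual indistinguishability argument. Run an algorithm with $n$ queries on the problem $\phi=0$, where $x(\alpha)=\alpha$. Its queries and output touch at most $n+1$ pockets. So some $U_S$ is touched with probability at most $(n+1)/|\mathcal S|$.

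The problems $\phi=0$ and $\phi=\phi_S$ give the same answer to every query outside $U_S$. This includes weight queries, since $k\alpha\notin U_S$ implies $\nabla\phi_S(k\alpha)=0$ and hence $x(\alpha)=\alpha$. Except with the above probability, the run on $\phi_S$ is therefore identical and avoids $U_S$.

By Lemma 8, the pocket has $\pi$-measure at least $1-e^{-ts}$, and $ts\asymp m$. Taking $c$ small proves the claim. □

**Remark (The Pareto Front).** The same lower bound holds for sampling a design point whose image is uniform on the Pareto front. In (9), the projection of $(g_i(x))_i$ onto $T$ is $-x$ plus a constant. At $x(\alpha)$, the mean of the objectives has gradient $\alpha-\mathbf 1/k$, of norm at most one. The front is thus a graph over a copy of $\mathcal P$ with area element in $[1,\sqrt{k+1}]$. The pocket carries all but a fraction $\sqrt{k+1}\,e^{-ts}$ of its area.

## 7 Brownian Motion Slows Down at the Same Threshold

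We use the identity $\frac{d}{d\tau}\operatorname{Var}_\pi(P_\tau\varphi)=-2\mathcal E(P_\tau\varphi)$ and the fact that $\mathcal E(P_\tau\varphi)$ is nonincreasing.

*Proof of Theorem 2, lower bound.* Take $s=\lceil\varepsilon^2k\rceil$ and $t=c_0b/(2s)$. This pair is admissible:

- If $\varepsilon^2k\le1$, then $s=1$ and $b=\varepsilon^3k^2\le\sqrt k$, which gives the first two conditions of (11). The third follows from $b\ge C\log k$.
- If $\varepsilon^2k>1$, then $b=\varepsilon k$, $s\le2\varepsilon^2k$ and $c_0/(4\varepsilon)\le t\le c_0/(2\varepsilon)$. The first two conditions follow directly, and the third holds for small $\varepsilon_0$.

If $h_S\le1/4$, at least $3s/4$ of the coordinates in $S$ exceed $t$. By Lemma 4(a),
$$\mu(h_S\le1/4)\le C2^se^{-3ts/4}\le Ce^{-ts/2}.\tag{12}$$

Consider (9) with $\phi=\lambda\phi_S$, for $0\le\lambda\le1$. The part of $k\mathcal P$ outside $U_S$ is always $\Sigma\setminus U_S$. The total volume is continuous in $\lambda$, by the formula for $Dx$. By (12) and Lemma 8, some $\lambda$ gives the pocket $\pi$-measure exactly $1/2$.

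For this problem, let $\varphi(x)=1-\zeta(8h_S(kx))$. It equals $1$ on the pocket and $0$ where $h_S\ge1/4$. In the region between them, $k\mathcal P$ coincides with $\Sigma$. By (12), that region has $\pi$-measure at most $Ce^{-ts/2}$. Since $|\nabla\varphi|\le Ck$,
$$\operatorname{Var}_\pi\varphi\ge1/8,\qquad\mathcal E(\varphi)\le Ck^2e^{-ts/2}.$$
Now $\operatorname{Var}_\pi(P_\tau\varphi)\ge1/8-2\tau\mathcal E(\varphi)$. The decorrelation time is therefore at least $ck^{-2}e^{c_0b/4}\ge e^{cb}$. □

*Proof of Theorem 2, upper bound.* Let $f_0$ be the number in Lemma 6 for $z=0$. We first show that
$$\mathbb E_\mu e^{2|f-f_0|}\le\Lambda:=Cke^{Cb}.\tag{13}$$
If $\varepsilon^2k>1$, this follows from $|f-f_0|\le C\varepsilon k$.

Otherwise $b=\varepsilon^3k^2$. Suppose that $\{f-f_0\ge a\}$ has $\mu$-measure $e^{-K}>0$. Lemma 4(a) gives $\mu(\max_iy_i>u)\le Cke^{-u}$. With $u=K+\log(2Ck)$, at least half of the event therefore lies in $[0,u]^k$. Apply Lemma 6 to $\mu$ conditioned on that part, and then Young's inequality:
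$$a\le Cb^{1/3}(K+\log k)^{2/3}+C\le\tfrac13(K+\log k)+C(1+b).$$
The lower tail is treated in the same way. So $\mu(|f-f_0|\ge a)\le Cke^{Cb}e^{-3a}$, which proves (13).

It follows that $\rho=d\pi/d\mu$ satisfies $\mathbb E_\mu\rho^2\le\Lambda^2$ and $\mathbb E_\mu\rho^{-1}\le\Lambda$.

Let $0\le\varphi\le1$ have finite energy, and put $\bar\varphi=\mathbb E_\mu\varphi$. On a convex domain, the $L^1$ Poincaré inequality holds with constant half the diameter [2]. Applying it on $\Delta$, with $\|Dx\|\le4$ and Cauchy–Schwarz, gives
$$\mathbb E_\mu|\varphi-\bar\varphi|\le C\,\mathbb E_\mu|\nabla_{\mathcal P}\varphi|\le C\Lambda^{1/2}\mathcal E(\varphi)^{1/2}.$$
Since $|\varphi-\bar\varphi|\le1$, Cauchy–Schwarz also gives
$$\operatorname{Var}_\pi\varphi\le\mathbb E_\mu[\rho(\varphi-\bar\varphi)^2]\le\Lambda\big(\mathbb E_\mu|\varphi-\bar\varphi|\big)^{1/2}.$$
Hence $(\operatorname{Var}_\pi\varphi)^4\le C\Lambda^5\mathcal E(\varphi)$.

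Apply this to $P_\tau\varphi$. As long as its variance exceeds $1/100$, that variance decreases at rate at least $c\Lambda^{-5}$. The decorrelation time is at most $C\Lambda^5\le e^{C(b+\log k)}$. □

## 8 Conclusion

For regular problems, the reachability statement of [9] cannot be upgraded to uniform sampling with polynomially many queries once $\varepsilon\gg k^{-2/3}\log^{1/3}k$. This holds for every algorithm, even with exact derivatives and a condition number tending to one.

Up to that threshold, reflected Brownian motion decorrelates in polynomial time. Beyond it, reweighted random weights with sparse offsets attain the optimal query exponent, up to an absolute constant. The exponent of Brownian motion is larger by an unbounded factor whenever $k^{-2/3}\log^{1/3}k\ll\varepsilon\ll1$.

Our sampling upper bound uses exact weighted-sum minimizers and Hessians. We have not determined the additional cost of using only noisy gradients.

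## References

[1] Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon, and A. Malek. "Hit-and-Run for Sampling and Planning in Non-Convex Spaces". In: *AISTATS* (2017).

[2] G. Acosta and R. G. Durán. "An optimal Poincaré inequality in $L^1$ for convex domains". In: *Proc. Amer. Math. Soc.* 132 (2004).

[3] P. C. Bellec and C.-H. Zhang. "Second-order Stein: SURE for SURE and other applications in high-dimensional inference". In: *Ann. Statist.* 49 (2021).

[4] S. Bobkov and M. Ledoux. "Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution". In: *Probab. Theory Related Fields* 107 (1997).

[5] K. Chandrasekaran, D. Dadush, and S. Vempala. "Thin Partitions: Isoperimetric Inequalities and a Sampling Algorithm for Star Shaped Bodies". In: *SODA* (2010).

[6] S. Chatterjee and P. Diaconis. "The sample size required in importance sampling". In: *Ann. Appl. Probab.* 28 (2018).

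[7] I. Das and J. E. Dennis. "A closer look at drawbacks of minimizing weighted sums of objectives for Pareto set generation in multicriteria optimization problems". In: *Structural Optimization* 14 (1997).

[8] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, and H. Teramoto. *Topology of Pareto sets of strongly convex problems*. 2019. arXiv:1904.03615.

[9] Z. Jones, P. M. Congedo, and O. Le Maître. *Transverse Brownian Motion for Pareto Front Identification*. Preprint, 2024.

[10] Z. Jones, P. M. Congedo, and O. Le Maître. *Stochastic Tangential Pareto Dynamics Provably Samples the Whole Pareto Set*. Preprint, 2025. hal-04954830.

[11] R. Ramer. "On nonlinear transformations of Gaussian measures". In: *J. Funct. Anal.* 15 (1974).

[12] A. Roy, G. So, and Y.-A. Ma. *Optimization on Pareto sets: On a theory of multi-objective optimization*. 2023. arXiv:2308.02145.

[13] M. Talagrand. "Transportation cost for Gaussian and other product measures". In: *Geom. Funct. Anal.* 6 (1996).
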